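\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 3$'$}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Supp}{\operatorname{Supp}}

\begin{document}

\title{Logical Differencing beyond Common Support and Smoothness in Dyadic Network Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies the network formation model of Gao, Li and Xu (2023), in which the probability of a link is an unknown increasing function of a linear index and two fixed effects. Their identification and consistency theorems require the fixed effect to have the same support at every covariate value, and require linking probabilities to be continuous or smooth. We remove the continuity and smoothness requirements. We also remove common support when the covariates have a density with convex support, enter through absolute differences, and can offset the fixed effect at a bounded rate. Identification can then fail only if the population splits into countably many parts, on each of which some covariate is a Lipschitz function of the fixed effect. Further regularity yields a necessary and sufficient condition. Using only monotonicity, random sampling and conditionally independent links, we next construct a confidence set that is valid in finite samples. It eventually rejects every value against which any uniformly valid test has power. Under quantitative overlap and slope conditions, its radius in a network of $n$ individuals is $O_p(\sqrt{\log n/n})$. In a logit example, no uniformly valid confidence set improves on this by more than a factor of order $\log n$.
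\end{abstract}

\section{Introduction}

This paper studies identification and inference in a semiparametric model of link formation that allows for \emph{nontransferable utilities} (NTU). A friendship or an insurance arrangement needs the consent of both parties, so their unobserved sociabilities need not add up to a single surplus. To illustrate, compare
\begin{align}
D_{ij}&=\ind\{W_{ij}'\beta_0+A_i+A_j\ge\epsilon_{ij}\},\label{eq:TU}\\
D_{ij}&=\ind\{W_{ij}'\beta_0+A_i\ge\epsilon_{ij}\}\cdot\ind\{W_{ij}'\beta_0+A_j\ge\epsilon_{ji}\}.\label{eq:NTU}
\end{align}
Here $D_{ij}$ indicates a link, $W_{ij}$ is built from observed characteristics $X_i$ and $X_j$, and $A_i$ is an unobserved fixed effect. The leading choice for $W_{ij}$ is the vector of absolute differences $|X_{i,h}-X_{j,h}|$. Model \eqref{eq:TU} is the transferable utility (TU) model of Graham (2017), and model \eqref{eq:NTU} is its NTU counterpart.

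Gao, Li and Xu (2023, henceforth GLX) cover both models by letting the linking probability be any increasing function of $(W_{ij}'\beta_0,A_i,A_j)$. Their method of \emph{logical differencing} looks for a switch: $i$ is more popular than $j$ in one group and less popular in another. Fixed effects alone cannot produce a switch, so a switch restricts $\beta_0$. Their Theorem 1 point identifies the direction of $\beta_0$, and their Theorem 2 estimates it consistently.

Two hypotheses limit these theorems. First, $A_i$ must have the same conditional support at every value of $X_i$. This fails already for $A_i=X_{i,1}+\xi_i$ with bounded independent noise $\xi_i$. Second, the linking probability must be continuous, and for consistency an individual's popularity must be several times differentiable in the partner's characteristics. Absolute differences create kinks, so differentiability fails even in the logit model with $A_i$ independent of $X_i$. GLX also point out that their identified set is not sharp, and they leave the rate of convergence open.

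Some restriction on the dependence between $A_i$ and $X_i$ is unavoidable. Suppose that $A_i=X_{i,1}$ and that $\epsilon_{ij}=\epsilon_{ji}$ has distribution function $F$. The linking probability in \eqref{eq:NTU} is then
\[
F\big(W_{ij}'\beta_0+\min\{A_i,A_j\}\big)=F\big(W_{ij}'\beta_0-\tfrac12|X_{i,1}-X_{j,1}|+\tfrac12A_i+\tfrac12A_j\big).
\]
This is a TU model with a different coefficient on the first covariate.

Our first result is that, in the leading specification, every failure of identification has a similar source. Let the covariates have a density with convex support and enter through absolute differences. Suppose that any change in the fixed effect is outweighed by a proportional change in the index. Then $\beta_0$ is identified unless the population splits into countably many parts, on each of which some covariate is a Lipschitz function of $A_i$ (Theorem \ref{thm:ID}). The fixed effect may therefore be a deterministic, and even a one-to-one, function of the covariate vector. Under further regularity, identification holds if and only if no covariate is a Lipschitz function of $A_i$ (Theorem \ref{thm:iff}). Theorem \ref{thm:ID} also contains the identification theorem of GLX, without continuity of the linking probability. In both of its cases, an estimator with no first stage and no tuning parameter is consistent (Theorem \ref{thm:cons}).

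The key observation is that a switch does not need two individuals with equal fixed effects. It is enough that their fixed effects differ little \emph{relative to} two of their covariates. If no such pair exists, the individuals whose fixed effects lie in a short interval must occupy a thin horizontal or vertical strip of the covariate plane. Adding up the areas of the strips then shows that $A_i$ determines a covariate.

Our second result concerns inference. We extend logical differencing from pairs of individuals to rankings of the whole sample. This gives a confidence set that is valid at every sample size under monotonicity, random sampling and conditionally independent links. It eventually rejects every value against which any uniformly valid test has power (Theorem \ref{thm:CS}). Under quantitative overlap and slope conditions, but no smoothness, it shrinks at the rate $\sqrt{\log n/n}$ (Theorem \ref{thm:rate}). No uniformly valid confidence set shrinks faster than $1/\sqrt{n\log n}$, even when the data come from a logit model with independent Gaussian effects (Theorem \ref{thm:lower}). Unlike the estimator of Theorem \ref{thm:cons}, the confidence set is defined by an exponentially large search, and we offer it as a theoretical benchmark.

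\medskip

This paper adds to the work on dyadic link formation with fixed effects in one large network. Toth (2017), Candelaria (2020) and Gao (2020) relax the logistic assumption of Graham (2017). The switch event already appears in Toth (2017). Gao (2020) includes nonseparable specifications and relies on conditions on the conditional support of $A_i$. Under NTU, Li, Shi and Zheng (2024) obtain efficient inference for a known link function, Chen and Wu (2026) obtain moment restrictions for logistic shocks, and Marshall (2026) treats a model without fixed effects. Zeleneev (2026) estimates index coefficients with nonparametric heterogeneity that is additive inside a known link. Gao and Li (2026) give finite-sample inference in a strategic model with additive shocks. Gao and Xu (2022) analyze two-stage estimators of the GLX type with independent observations, and obtain rates slower than $n^{-1/2}$ under smoothness.

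Several of our tools come from elsewhere. Comparing two binary outcomes that share an unobserved effect goes back to Manski (1987). Matchings of violated pairs are standard in monotonicity testing (Fischer et al., 2002), and searches over rankings appear in permuted isotonic regression (Pananjady and Samworth, 2022). Birg\'e (2006) builds estimators from families of tests. Our sharpness proof combines a revealed preference construction, in the spirit of Afriat (1967), with the resampling argument of distribution-free inference (see M\"uller, Luo and Barber, 2025, and, for the general principle, Bertanha and Moreira, 2020). Our lower bound hides a lattice by Poisson summation, as in Micciancio and Regev (2007).

\medskip

Section \ref{sec:model} sets out the model. Section \ref{sec:main} presents the results on identification, estimation and inference, and Section \ref{sec:conc} closes with open questions. The Appendix contains the proofs.

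\section{A Monotone Dyadic Network Formation Model}\label{sec:model}

Individual $i\in[n]:=\{1,\dots,n\}$ has type $Z_i=(X_i,A_i)$, and
\begin{equation}\label{eq:model}
p_{ij}:=\E[D_{ij}\mid Z_i,Z_j]=\phi\big(W_{ij}'\beta_0,A_i,A_j\big),
\end{equation}
where:
\begin{itemize}
\item $X_i\in\R^{d_x}$ is observed and $A_i\in\R$ is not;
\item $D_{ij}=D_{ji}\in\{0,1\}$ is observed for each of the $N:=\binom n2$ dyads $ij$, with $n\ge3$;
\item $W_{ij}=w(X_i,X_j)\in\R^d$ for a known symmetric Borel function $w$, with $d\ge2$;
\item $\beta_0$ is normalized to lie on the unit sphere $\Sph$;
\item $\phi:\R^3\to[0,1]$ is unknown, Borel, and symmetric in its last two arguments.
\end{itemize}
We call $w$ the \emph{absolute difference} if $d_x=d$ and $w_h(x,y)=|x_h-y_h|$ for every $h$. The following two assumptions are in force throughout.

\begin{assumption}[Monotonicity]\label{as:mon}
Raising any argument of $\phi$ does not lower its value.
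\end{assumption}

\begin{assumption}[Sampling]\label{as:iid}
The types are i.i.d.\ with law $P_Z$. Given all types, the links are independent with means $p_{ij}$.
\end{assumption}

These are the basic assumptions of GLX, with the conditional independence of links made explicit. In their threshold-crossing models it follows from shocks that are i.i.d.\ across dyads and independent of the types.

A \emph{structure} is a triple $(\beta_0,\phi,P_Z)$ that satisfies both assumptions. Two structures are \emph{observationally equivalent} if they give the observed data the same law for every $n$. We say that $\beta_0$ is \emph{point identified} if every observationally equivalent structure has the same coefficient. Any further assumption below is imposed on the true structure only, and not on its competitors. A \emph{box} is a product of compact intervals.

\section{Identification and Estimation}\label{sec:main}

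\subsection{Identification via Switches and Rankings}

For $k\ne i$, write
\[
\rho_i(y):=\E[p_{ik}\mid Z_i,X_k=y],\qquad \Delta_{ij}(y):=w(X_i,y)-w(X_j,y).
\]
Thus $\rho_i(y)$ is the popularity of $i$ among individuals with characteristics $y$. The criterion of GLX is the probability of a switch that $\beta$ cannot explain:
\[
Q(\beta):=\P\big\{\rho_1(X_3)>\rho_2(X_3),\ \rho_1(X_4)<\rho_2(X_4),\ \Delta_{12}(X_3)'\beta\le0\le\Delta_{12}(X_4)'\beta\big\}.
\]
Their identified set is $B_0:=\{\beta\in\Sph:Q(\beta)=0\}$.

An unexplained switch rules out both orderings of two fixed effects. The same reasoning applies to any number of individuals. A \emph{ranking} of $[m]$ is a permutation $\pi$ of $[m]$. For dyads $e$ and $f$, viewed as two-element sets, write
\[
e\preceq_{\beta,\pi}f\quad\text{if}\quad W_e'\beta\le W_f'\beta,\quad \min\pi(e)\le\min\pi(f),\quad\max\pi(e)\le\max\pi(f).
\]
The pair $(e,f)$ \emph{violates} $(\beta,\pi)$ if $e\preceq_{\beta,\pi}f$ and yet $p_e>p_f$.

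Call a set $U\subseteq\Sph$ \emph{refutable} if, for some $m$, the following event has positive probability: for every ranking $\pi$ of $[m]$, there is one pair of dyads in $[m]$ that violates $(\beta,\pi)$ for all $\beta\in U$. Define
\[
B^*:=\{\beta\in\Sph:\{\beta\}\text{ is not refutable}\}.
\]

\begin{lem}[Ranking Restriction]\label{lem:rank}
Under Assumptions \ref{as:mon} and \ref{as:iid}, $\beta_0\in B^*\subseteq B_0$.
\end{lem}

Theorem \ref{thm:CS} will show that $B^*$ contains the coefficient of every observationally equivalent structure. Hence $B^*=\{\beta_0\}$ implies point identification.

\subsection{Conditions for Point Identification}

We give two alternative sets of sufficient conditions. The first is implied by the hypotheses of Theorem 1 in GLX, and omits their continuity of $\phi$.

\begin{assumption}[Common Support]\label{as:common}
(i) $\phi$ is strictly increasing in its first argument, and $w$ is continuous. (ii) For some $\bar x,\underline x\in\Supp(X_i)$, the origin is interior to the support of $w(\bar x,X_i)-w(\underline x,X_i)$. (iii) $\{\bar x,\underline x\}\times\Supp(A_i)\subseteq\Supp(Z_i)$.
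\end{assumption}

The second does not ask the conditional supports of $A_i$ to overlap.

\begin{assumptionprime}[General Dependence]\leavevmode
\begin{enumerate}
\item[(i)] $w$ is the absolute difference, and $X_i$ has a Lebesgue density and convex support.
\item[(ii)] There is $L>0$ such that
\[
t-s>L|a-\tilde a|\quad\Longrightarrow\quad\phi(t,a,b)>\phi(s,\tilde a,b)
\]
for all $a,\tilde a,b\in\Supp(A_i)$ and all $s,t\in\{w(x,y)'\beta_0:x,y\in\Supp(X_i)\}$.
\item[(iii)] For every sequence of Lipschitz functions $\ell_1,\ell_2,\ldots:\R\to\R$,
\[
\P\{X_{i,h}=\ell_r(A_i)\text{ for some }h\text{ and }r\}<1.
\]
\end{enumerate}
\end{assumptionprime}

Part (ii) bounds the rate at which the index substitutes for the fixed effect. It holds with $L=1$ in models \eqref{eq:TU} and \eqref{eq:NTU} whenever $\phi$ is strictly increasing in the index. The shocks may have atoms and may be dependent within a dyad. Part (ii) also holds if the types are bounded and $\phi$ is continuously differentiable with a positive derivative in the index.

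Part (iii) holds if $A_i$ has an atom. It also holds if the law of $A_i$ given each \emph{single} covariate has no atoms, because a Lipschitz function takes almost every value at most countably often. This covers $A_i=X_{i,1}+\xi_i$ for any independent atomless $\xi_i$. It also covers $A_i=g(X_i)$ for any Borel $g$ that is injective in each coordinate separately. Examples are the sum of the coordinates and a Borel bijection from $\R^d$ to $\R$.

Both sets of conditions work by producing switches that survive small changes in the coefficient. Call $\gamma\in\Sph$ \emph{exposed} if there are a neighborhood $U$ of $\gamma$, boxes $R,\tilde R$ and $\eta>0$ such that, with positive probability, $(Z_1,Z_2)$ satisfies
\begin{gather}
\Delta_{12}(y)'\beta\le0\le\Delta_{12}(\tilde y)'\beta\quad\text{for all }y\in R,\ \tilde y\in\tilde R,\ \beta\in U,\label{eq:exp1}\\
\int_R(\rho_1-\rho_2)\,dP_X\ge\eta,\qquad\int_{\tilde R}(\rho_2-\rho_1)\,dP_X\ge\eta.\label{eq:exp2}
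\end{gather}

\begin{lem}[Exposing False Directions]\label{lem:exposed}
Under Assumptions \ref{as:mon} and \ref{as:iid}, and either Assumption \ref{as:common} or 3$'$, every $\gamma\in\Sph\setminus\{\beta_0\}$ is exposed.
\end{lem}

\begin{thm}[Point Identification]\label{thm:ID}
Under Assumptions \ref{as:mon} and \ref{as:iid}, and either Assumption \ref{as:common} or 3$'$, we have $B^*=B_0=\{\beta_0\}$, and $\beta_0$ is point identified. Moreover, for every $\varepsilon>0$,
\[
\inf\{Q(\beta):\beta\in\Sph,\ \|\beta-\beta_0\|\ge\varepsilon\}>0=Q(\beta_0).
\]
\end{thm}

When the fixed effect depends continuously on the covariates and $\phi$ is regular, we can say exactly when identification holds.

\begin{assumption}[Continuous Dependence]\label{as:cont}
(i) $w$ is the absolute difference and $\Supp(X_i)=[0,1]^d$. (ii) $A_i=g(X_i,\xi_i)$, where $\xi_i$ is independent of $X_i$, and $g$ is bounded, measurable, and continuous in its first argument. (iii) $\phi$ is continuously differentiable with strictly positive partial derivatives. (iv) At least two coordinates of $\beta_0$ are nonzero.
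\end{assumption}

The variable $\xi_i$ may be degenerate, discrete or infinite-dimensional.

\begin{thm}[Necessary and Sufficient Condition]\label{thm:iff}
Under Assumptions \ref{as:mon}, \ref{as:iid} and \ref{as:cont}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\beta_0$ is point identified;
\item[(b)] $B^*=\{\beta_0\}$;
\item[(c)] there are no coordinate $h$ and Lipschitz function $\ell$ with $X_{i,h}=\ell(A_i)$ almost surely.
\end{enumerate}
\end{thm}

\begin{rem}[Rankings Add Information]
Theorem \ref{thm:iff} is false with $B_0$ in place of $B^*$. Let $X_i$ be uniform on $[0,1]^2$, let $\beta_0=(1,1)'/\sqrt2$, and take the logit version of \eqref{eq:TU}. Let an independent coin decide between $A_i=X_{i,1}$ and $A_i=3+X_{i,2}$. Then (c) holds, so $B^*=\{\beta_0\}$.

Now take $\gamma$ close to $\beta_0$ and suppose that $\Delta_{ij}(y)'\gamma\le0$. For either ordering $(h,k)$ of the two coordinates,
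\[
\Delta_{ij}(y)'\beta_0\le\Delta_{ij}(y)'\big(\beta_0-\gamma\beta_{0,k}/\gamma_k\big)\le|X_{i,h}-X_{j,h}|.
\]
Since $\min_h|X_{i,h}-X_{j,h}|\le|A_i-A_j|$, we get $\rho_i(y)\le\rho_j(y)$ whenever $A_i\le A_j$. Hence $Q(\gamma)=0$, and $B_0$ contains a neighborhood of $\beta_0$.
\end{rem}

\subsection{A Direct Estimator and Its Consistency}

Condition \eqref{eq:exp2} involves only averages of $\rho_i$ over boxes. These can be estimated by counting links, with no nonparametric regression. Define
\begin{gather*}
\hat s_{ij}(\beta):=\max_R\frac1n\sum_{k\ne i,j}(D_{ik}-D_{jk})\,\ind\{X_k\in R,\ \Delta_{ij}(X_k)'\beta\le0\},\\
\hat Q_n(\beta):=\max_{i\ne j}\,\min\{\hat s_{ij}(\beta),\hat s_{ji}(\beta)\},
\end{gather*}
where $R$ ranges over boxes. If $\beta$ were the true value, a large $\hat s_{ij}(\beta)$ would be evidence that $A_i>A_j$. So $\hat Q_n(\beta)$ is large when some pair supplies evidence for both orderings. Let $\hat\beta_n$ be a measurable minimizer of $\hat Q_n$ over $\Sph$.

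\begin{thm}[Consistency]\label{thm:cons}
Under the assumptions of Theorem \ref{thm:ID}, $\hat\beta_n\overset{p}{\longrightarrow}\beta_0$.
\end{thm}

The function $\hat Q_n$ is constant on each face of an arrangement of at most $n^3$ hyperplanes. For fixed $d$ and $d_x$, it can therefore be minimized with polynomially many arithmetic operations.

\subsection{A Finite-Sample Confidence Set and Its Sharpness}

We now return to Assumptions \ref{as:mon} and \ref{as:iid} alone. The covariates may be discrete, and $\beta_0$ may be only partially identified. Fix $\alpha\in(0,1)$. A confidence set is \emph{uniformly valid} if it covers the true coefficient with probability at least $1-\alpha$ under every structure.

A \emph{matching} $M$ is a set of ordered pairs of dyads in which no dyad appears twice. For an array $q$ indexed by dyads, put
\[
M[q]:=\sum_{(e,f)\in M}(q_e-q_f).
\]
The matching is \emph{admissible} for $(\beta,\pi)$ if $e\preceq_{\beta,\pi}f$ for all its pairs. At the true coefficient and ranking, every admissible matching has $M[p]\le0$. We test this inequality with $M[D]$, which is a sum of conditionally independent terms.

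There are too many matchings to test them all, so we select some by means of \emph{scores}. A score is a function $\omega$ on ordered pairs of dyads. Let $M(\beta,\pi,\omega)$ be the admissible matching with the largest total score, where ties are broken by a fixed enumeration of all matchings. The family $\Omega_n$ consists of all scores of the following two kinds.
\begin{itemize}
\item \emph{Block scores.} Let $J=\lfloor\sqrt n\rfloor$. Take a coloring $\chi:[n]\to[J]$ and a symmetric $J\times J$ matrix $\Gamma$ with entries in $\{0,1/J,\dots,1\}$. Form the \emph{block array} $q_{ij}=\Gamma_{\chi(i)\chi(j)}$, and set $\omega(e,f)=q_e-q_f$.
\item \emph{Triad scores.} Take $\chi:[n]\to\{0,1,\dots,n\}$ and $\theta\in\R^d$. Set $\omega(ik,jk)=1$ if $\chi(k)=0$, $\chi(i)=\chi(j)\ne0$ and $(W_{ik}-W_{jk})'\theta\ge1$. Set $\omega=-1$ on all other pairs.
\end{itemize}
Block scores will deliver sharpness, and triad scores will deliver the rate. Define
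\begin{gather*}
\hat T_n(\beta):=\min_\pi\max_{\omega\in\Omega_n}M(\beta,\pi,\omega)[D],\qquad
\hat C_n:=\{\beta\in\Sph:\hat T_n(\beta)\le c_n\},\\
c_n:=\frac n2\sqrt{(3n+8d+8)\log n+\log(1/\alpha)}.
\end{gather*}

\begin{thm}[Validity and Sharpness]\label{thm:CS}
Under Assumptions \ref{as:mon} and \ref{as:iid}:
\begin{enumerate}
\item[(i)] $\P(\beta\in\hat C_n)\ge1-\alpha$ for every $\beta\in B^*$ and every $n\ge3$. In particular, $\hat C_n$ is uniformly valid.
\item[(ii)] $\P(\hat C_n\cap U=\emptyset)\to1$ for every refutable set $U$. In particular, $\P(\beta\in\hat C_n)\to0$ for every $\beta\notin B^*$.
\item[(iii)] Every uniformly valid confidence set $C_n$ has $\P(\beta\in C_n)\ge1-\alpha$ for every $\beta\in B^*$.
\item[(iv)] $B^*$ contains the coefficient of every observationally equivalent structure.
\end{enumerate}
\end{thm}

Thus $B^*$ is exactly the set of values against which no uniformly valid test has power. This is the sense in which it is sharp. We do not claim that each point of $B^*$ belongs to an observationally equivalent structure.

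Under the assumptions of Theorem \ref{thm:ID}, or those of Theorem \ref{thm:iff} together with (c), the proofs show that every $\gamma\ne\beta_0$ has a refutable neighborhood. By (ii) and compactness, $\hat C_n$ then lies in any given neighborhood of $\beta_0$ with probability tending to one.

\subsection{Rate of Convergence}

A rate requires quantitative conditions. We ask for two subpopulations with the same distribution of fixed effects, and a third that supplies varied partners.

\begin{assumption}[Quantitative Overlap and Slope]\label{as:rate}
There are constants $\kappa\in(0,1)$ and $K\ge1$, a law $\nu$ on $\R$, probability kernels $\mu_1(\cdot|a)$ and $\mu_2(\cdot|a)$ concentrated on Borel sets $\mathcal X_1,\mathcal X_2\subseteq\R^{d_x}$, and a law $\mu_3$ of types, with the following properties. Parts (ii) and (iv) are required for $\nu\otimes\mu_3$-almost every $(a,(y,b))$.
\begin{enumerate}
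\item[(i)] $P_Z\ge\kappa\{\mu_1(dx|a)\nu(da)+\mu_2(dx|a)\nu(da)+\mu_3\}$ as measures.
\item[(ii)] $\|w(x,y)\|\le K$ for $x\in\mathcal X_1\cup\mathcal X_2$. When $x$ is drawn from $\mu_1(\cdot|a)$ or $\mu_2(\cdot|a)$, the index $w(x,y)'\beta_0$ has a density bounded by $K$.
\item[(iii)] For $x\in\mathcal X_1$, $\tilde x\in\mathcal X_2$ and $(Y,B)\sim\mu_3$, the law of $w(x,Y)-w(\tilde x,Y)$ is at least $\kappa$ times Lebesgue measure on $\mathbb B_\kappa:=\{v:\|v\|\le\kappa\}$.
\item[(iv)] $\phi(t,a,b)-\phi(s,a,b)\ge\kappa(t-s)$ for $-K\le s\le t\le K$.
\end{enumerate}
\end{assumption}

The function $\phi$ may jump in every argument, and the rest of the population is unrestricted.

For examples, let $w$ be the absolute difference, and let the slope of $\phi$ in the index be bounded away from zero on compact sets. Take $\mathcal X_1=[0,\frac14]^d$, $\mathcal X_2=[\frac34,1]^d$ and $Y$ uniform on $[\frac14,\frac34]^d$. Then $w(x,Y)-w(\tilde x,Y)=2Y-x-\tilde x$, which gives (iii). If $P_Z$ dominates a positive multiple of $\mathrm{Unif}[0,1]^d\otimes\nu$ for a compactly supported $\nu$, uniform kernels give the other parts.

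Common support is not needed here either. Let $X_i$ be uniform on $[0,1]^2$, $A_i=X_{i,1}-X_{i,2}$ and $\beta_{0,1}+\beta_{0,2}\ne0$. The assumption then holds with $\nu$ uniform on $[-\frac18,\frac18]$ and $\mu_r(\cdot|a)$ uniform on the segment $\mathcal X_r\cap\{x_1-x_2=a\}$.

\begin{thm}[Rate without Smoothness]\label{thm:rate}
Under Assumptions \ref{as:mon}, \ref{as:iid} and \ref{as:rate}, there is a constant $C$, depending only on $(\kappa,K,d,\alpha)$, with the following property. With probability at least $1-C/n$, every $\beta$ that belongs to $\hat C_n$ or minimizes $\hat T_n$ satisfies
\[
\|\beta-\beta_0\|\le C\sqrt{\frac{\log n}{n}}.
\]
\end{thm}

When the link function is known, the rate $1/n$ is attainable (Graham, 2017; Li, Shi and Zheng, 2024). The next theorem shows that a confidence set which is valid across the model of GLX cannot approach that rate, even at a very regular structure.

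\begin{thm}[Lower Bound]\label{thm:lower}
Let $w$ be the absolute difference. Let $\P_0$ denote the logit version of \eqref{eq:TU}, with any $\beta_0\in\Sph$, with $X_i$ uniform on $[0,1]^d$, and with $A_i\sim N(0,1)$ independent of $X_i$. Suppose that $C_n$ has coverage at least $1-\alpha$ under every structure that satisfies Assumption \ref{as:common}, has continuous $\phi$, and has $\Supp(A_i\mid X_i=x)=\R$ for all $x$. Then, for every $n\ge3$,
\[
\P_0\left\{\operatorname{diam}C_n\ge\frac1{4\sqrt{n\log n}}\right\}\ge1-2\alpha-\frac2n.
\]
\end{thm}

The structure $\P_0$ satisfies Assumption \ref{as:rate}. For $\alpha<1/2$, the rate in Theorem \ref{thm:rate} is therefore optimal among uniformly valid confidence sets, up to a factor of order $\log n$. The bound does not rule out faster rates in submodels that restrict smoothness.

\section{Conclusion}\label{sec:conc}

This paper shows that logical differencing needs neither continuity of the linking probability nor smoothness of popularity. For continuously distributed covariates with convex support, absolute differences and a bounded rate of substitution, it does not need common support either. In that setting, the only threat to identification is a fixed effect that stands in for single covariates. Extending the method from switches to rankings gives a finite-sample confidence set, which eventually rejects every value against which a uniformly valid test has power. Under quantitative overlap and slope conditions, its rate is optimal among uniformly valid sets up to a logarithmic factor.

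Three questions remain open. We do not know whether the guarantees of $\hat C_n$ can be attained in polynomial time, or with a less conservative critical value. A factor of $\log n$ separates Theorems \ref{thm:rate} and \ref{thm:lower}. Finally, our characterization of point identification does not cover discrete covariates or asymmetric $w$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Afriat, S. N. (1967): ``The Construction of Utility Functions from Expenditure Data,'' \emph{International Economic Review}, 8, 67--77.

Bertanha, M. and M. J. Moreira (2020): ``Impossible Inference in Econometrics: Theory and Applications,'' \emph{Journal of Econometrics}, 218, 247--270.

Birg\'e, L. (2006): ``Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators,'' \emph{Annales de l'Institut Henri Poincar\'e (B)}, 42, 273--325.

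Candelaria, L. E. (2020): ``A Semiparametric Network Formation Model with Unobserved Linear Heterogeneity,'' arXiv:2007.05403.

Chen, H. and Z. Wu (2026): ``Moment Restrictions for Dyadic Network Formation Models with Nontransferable Utility,'' arXiv:2609.12545.

Devroye, L., L. Gy\"orfi and G. Lugosi (1996): \emph{A Probabilistic Theory of Pattern Recognition}, Springer.

Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky (2002): ``Monotonicity Testing over General Poset Domains,'' \emph{Proceedings of the 34th ACM Symposium on Theory of Computing}, 474--483.

Gao, W. Y. (2020): ``Nonparametric Identification in Index Models of Link Formation,'' \emph{Journal of Econometrics}, 215, 399--413.

Gao, W. Y. and M. Li (2026): ``Single-Network Finite-Sample Inference in Strategic Network Formation Models,'' arXiv:2607.27505.

Gao, W. Y., M. Li and S. Xu (2023): ``Logical Differencing in Dyadic Network Formation Models with Nontransferable Utilities,'' \emph{Journal of Econometrics}, 235, 302--324; arXiv:2001.00691.

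Gao, W. Y. and S. Xu (2022): ``Two-Stage Maximum Score Estimator,'' arXiv:2009.02854.

Graham, B. S. (2017): ``An Econometric Model of Network Formation with Degree Heterogeneity,'' \emph{Econometrica}, 85, 1033--1063.

Li, M., Z. Shi and Y. Zheng (2024): ``Bagging the Network,'' arXiv:2410.23852.

Manski, C. F. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \emph{Econometrica}, 55, 357--362.

Marshall, J. (2026): ``The Econometrics of Utility Transferability in Dyadic Network Formation Models,'' arXiv:2603.25641.

Micciancio, D. and O. Regev (2007): ``Worst-Case to Average-Case Reductions Based on Gaussian Measures,'' \emph{SIAM Journal on Computing}, 37, 267--302.

M\"uller, M. M., Y. Luo and R. F. Barber (2025): ``Are All Models Wrong? Fundamental Limits in Distribution-Free Empirical Model Falsification,'' arXiv:2502.06765.

Pananjady, A. and R. J. Samworth (2022): ``Isotonic Regression with Unknown Permutations: Statistics, Computation and Adaptation,'' \emph{Annals of Statistics}, 50, 324--350.

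Toth, P. (2017): ``Semiparametric Estimation in Network Formation Models with Homophily and Degree Heterogeneity,'' working paper.

Zeleneev, A. (2026): ``Identification and Estimation of Network Models with Nonparametric Unobserved Heterogeneity,'' arXiv:2602.06885.

\endgroup

\appendix
\section*{Appendix}
\section{Proofs}

The proofs of Theorems \ref{thm:ID} and \ref{thm:iff} invoke Theorem \ref{thm:CS}(iv). The proof of Theorem \ref{thm:CS} uses neither of them.

\subsection{Proof of Lemma \ref{lem:rank}}

\begin{proof}
Let $\pi$ rank the individuals by their fixed effects. By the monotonicity and symmetry of $\phi$, no pair violates $(\beta_0,\pi)$. Hence $\beta_0\in B^*$.

Suppose that $Q(\beta)>0$, and condition on $(Z_1,Z_2,X_3,X_4)$ in the event that defines $Q(\beta)$. The events $\{p_{13}>p_{23}\}$ and $\{p_{24}>p_{14}\}$ are conditionally independent, and each has positive conditional probability. When both occur, $(13,23)$ violates $(\beta,\pi)$ if $\pi(1)<\pi(2)$, and $(24,14)$ violates it otherwise. Hence $\beta\notin B^*$.
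\end{proof}

\subsection{Lemmas \ref{lem:metric} and \ref{lem:strips} with Proofs}

For the absolute difference and $y$ in the box spanned by $x$ and $\tilde x$,
\begin{equation}\label{eq:span}
w_h(x,y)-w_h(\tilde x,y)=\operatorname{sgn}(\tilde x_h-x_h)\,(2y_h-x_h-\tilde x_h).
\end{equation}
As $y$ ranges over that box, $w(x,y)-w(\tilde x,y)$ therefore takes every value $u$ with $|u_h|\le|x_h-\tilde x_h|$ for all $h$.

\begin{lem}[Unexposed Directions]\label{lem:metric}
Let $w$ be the absolute difference and let Assumption 3$'$(ii) hold. Suppose that $\gamma\ne\beta_0$ is not exposed. After relabeling coordinates, there are $v=(v_1,v_2,0,\dots,0)'$ and $C>0$ such that $\|v\|_\infty=1$, $v'\gamma<0<v'\beta_0$, and
\begin{equation}\label{eq:F}
\min\{|x_1-\tilde x_1|,|x_2-\tilde x_2|\}\le C|a-\tilde a|
\end{equation}
for all $(x,a),(\tilde x,\tilde a)\in\Supp(Z_i)$ such that $x$ and $\tilde x$ lie in a common box inside $\Supp(X_i)$.
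\end{lem}

\begin{proof}
If $\gamma\ne-\beta_0$, the matrix $(\beta_0,\gamma)$ has a nonsingular $2\times2$ submatrix, which yields $v$. If $\gamma=-\beta_0$, take a signed coordinate vector with $v'\beta_0>0$. Put $C=L/(v'\beta_0)$.

Suppose that \eqref{eq:F} fails for some such pair of points, and call its left side $r$. Then $rv'\beta_0>L|a-\tilde a|$. By \eqref{eq:span}, there are $y,\tilde y\in\Supp(X_i)$ at which $w(x,\cdot)-w(\tilde x,\cdot)$ equals $rv$ and $-rv$ respectively.

By the continuity of $w$, we can choose a neighborhood $U$ of $\gamma$, and boxes $R,\tilde R$ with $y,\tilde y$ in their interiors, with the following property. For all $(Z_1,Z_2)$ close to $((x,a),(\tilde x,\tilde a))$, condition \eqref{eq:exp1} holds and
\[
\Delta_{12}(\cdot)'\beta_0>L|A_1-A_2|\ \text{ on }R,\qquad\Delta_{21}(\cdot)'\beta_0>L|A_1-A_2|\ \text{ on }\tilde R.
\]
Such $(Z_1,Z_2)$ have positive probability, and both boxes have positive $P_X$-measure. By Assumption 3$'$(ii), both integrals in \eqref{eq:exp2} are then strictly positive. For small $\eta$, they are at least $\eta$ with positive probability. So $\gamma$ is exposed, a contradiction.
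\end{proof}

\begin{lem}[Thin Strips]\label{lem:strips}
Let $S\subset\R^2\times\R$ be compact, and let any two of its points satisfy \eqref{eq:F}. For a compact interval $I$, possibly a single point, put $S_I:=\{x:(x,a)\in S\text{ for some }a\in I\}$.
\begin{enumerate}
\item[(i)] On each $S_I$, one of the two coordinates varies by at most $3C|I|$.
\item[(ii)] There are Lipschitz functions $\ell_1,\ell_2,\ldots$ and a Lebesgue null set $\mathcal N\subset\R^2$ such that every $(x,a)\in S$ with $x\notin\mathcal N$ has $x_h=\ell_r(a)$ for some $h$ and $r$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\varepsilon=C|I|$. If the first coordinate varies by at most $2\varepsilon$, we are done. Otherwise take $x,\tilde x\in S_I$ with $|x_1-\tilde x_1|>2\varepsilon$, so that $|x_2-\tilde x_2|\le\varepsilon$. Any point of $S_I$ differs from one of $x,\tilde x$ by more than $\varepsilon$ in the first coordinate. Its second coordinate is thus within $\varepsilon$ of $x_2$ or $\tilde x_2$. Hence the second coordinate varies by at most $3\varepsilon$.

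(ii) We first treat the fibers $S_a:=S_{\{a\}}$ that contain more than one point. Let $E_k$ be the set of $a$ such that $x_2$ varies by more than $1/k$ on $S_a$. For $a\in E_k$, part (i) shows that $x_1$ takes a single value $\ell(a)$ on $S_a$.

Let $a,\tilde a\in E_k$ with $C|a-\tilde a|\le1/(2k)$. There are $x\in S_a$ and $\tilde x\in S_{\tilde a}$ with $|x_2-\tilde x_2|>1/(2k)$. So \eqref{eq:F} gives $|\ell(a)-\ell(\tilde a)|\le C|a-\tilde a|$. Split $E_k$ into finitely many pieces of diameter at most $1/(2Ck)$, and extend $\ell$ from each piece to a Lipschitz function on $\R$. Doing this for every $k$, and again with the coordinates exchanged, covers all fibers with more than one point.

It remains to show that the union $\mathcal N$ of the one-point fibers is null. Fix $\eta>0$ and a compact interval $I_0$ that contains every value of $a$ in $S$. Cut $I_0$ into $2^m$ equal closed intervals $I$. Let $G_m$ be the union of those $S_I$ whose diameter is at most $\eta$. By (i), each of them lies in a rectangle with sides $3C|I|$ and $\eta$. So $G_m$ has area at most $3C|I_0|\eta$.

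If $S_a$ is a single point, the compactness of $S$ implies that $\operatorname{diam}S_I\to0$ as $I$ shrinks to $a$. Hence $\mathcal N\subseteq\liminf_mG_m$. By Fatou's lemma, this set has area at most $3C|I_0|\eta$. Now let $\eta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exposed}}

\begin{proof}
\emph{Under Assumption 3$'$.} Suppose that $\gamma\ne\beta_0$ is not exposed. The interior of $\Supp(X_i)$ is a countable union of boxes. It has probability one, since the boundary of a convex set is Lebesgue null. For each such box $R$ and each integer $k\ge1$, project $\Supp(Z_i)\cap(R\times[-k,k])$ onto the coordinates $(x_1,x_2,a)$. By Lemma \ref{lem:metric}, the image satisfies the hypothesis of Lemma \ref{lem:strips}.

Collect the countably many Lipschitz functions and null sets so obtained. Since $(X_{i,1},X_{i,2})$ has a density, almost surely $X_{i,h}=\ell_r(A_i)$ for some $h$ and $r$. This contradicts Assumption 3$'$(iii).

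\emph{Under Assumption \ref{as:common}.} The open cone $V=\{v:v'\gamma<0<v'\beta_0\}$ contains $\beta_0-\gamma$. By part (ii) of the assumption, there are $y,\tilde y\in\Supp(X_i)$ at which $w(\bar x,\cdot)-w(\underline x,\cdot)$ lies in $V$ and $-V$ respectively.

By the continuity of $w$, we can choose numbers $s<t$ and $\tilde s<\tilde t$, a neighborhood $U$ of $\gamma$, and boxes $R,\tilde R$ with $y,\tilde y$ in their interiors, with the following property. For $(X_1,X_2)$ close to $(\bar x,\underline x)$, condition \eqref{eq:exp1} holds and
\begin{align*}
w(X_2,\cdot)'\beta_0\le s<t\le w(X_1,\cdot)'\beta_0&\quad\text{on }R,\\
w(X_1,\cdot)'\beta_0\le\tilde s<\tilde t\le w(X_2,\cdot)'\beta_0&\quad\text{on }\tilde R.
\end{align*}
Put $H_R(t,a):=\E[\phi(t,a,A_3)\ind\{X_3\in R\}]$. This is strictly increasing in $t$ and weakly increasing in $a$. The two integrals in \eqref{eq:exp2} are at least
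\begin{equation}\label{eq:H}
H_R(t,A_1)-H_R(s,A_2)\qquad\text{and}\qquad H_{\tilde R}(\tilde t,A_2)-H_{\tilde R}(\tilde s,A_1).
\end{equation}

Restrict the four monotone functions of $a$ in \eqref{eq:H} to $\Supp(A_i)$. They have a common continuity point $a^*$ there. If $\Supp(A_i)$ is uncountable, this holds because they have only countably many jumps. If it is countable, then as a closed set it has an isolated point, which serves as $a^*$.

Both expressions in \eqref{eq:H} are thus positive when $A_1,A_2\in\Supp(A_i)$ are close to $a^*$. By part (iii), every neighborhood of $((\bar x,a^*),(\underline x,a^*))$ has positive probability. Hence $\gamma$ is exposed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ID}}

\begin{proof}
Let $\gamma$ be exposed, and let $\mathcal G$ be the event that \eqref{eq:exp1} and \eqref{eq:exp2} hold. Since $|\rho_1-\rho_2|\le1$, on $\mathcal G$ both $R\cap\{\rho_1>\rho_2\}$ and $\tilde R\cap\{\rho_1<\rho_2\}$ have $P_X$-measure at least $\eta$. Hence $Q\ge\eta^2\P(\mathcal G)>0$ on $U$.

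Moreover, with positive probability $\mathcal G$ occurs together with $X_3\in R$, $p_{13}>p_{23}$, $X_4\in\tilde R$ and $p_{24}>p_{14}$. As in the proof of Lemma \ref{lem:rank}, this shows that $U$ is refutable.

By Lemma \ref{lem:exposed}, finitely many such neighborhoods cover the compact set $\{\beta\in\Sph:\|\beta-\beta_0\|\ge\varepsilon\}$. This gives the lower bound on $Q$. Lemma \ref{lem:rank} then gives $B^*=B_0=\{\beta_0\}$, and Theorem \ref{thm:CS}(iv) gives point identification.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}

\begin{proof}
Theorem \ref{thm:CS}(iv) shows that (b) implies (a). Write $\mathbf e_h$ for the $h$th coordinate vector.

\emph{(a) implies (c).} Suppose that $X_{i,h}=\ell(A_i)$ almost surely, with $\ell$ Lipschitz. For small $\tau>0$, put
\begin{equation}\label{eq:equiv}
k_\tau:=\|\beta_0+\tau\mathbf e_h\|,\quad\beta_\tau:=\frac{\beta_0+\tau\mathbf e_h}{k_\tau},\quad\psi(t,a,b):=\phi\big(k_\tau t-\tau|\ell(a)-\ell(b)|,a,b\big).
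\end{equation}
Then $\psi(W_{ij}'\beta_\tau,A_i,A_j)=p_{ij}$ almost surely, and $\beta_\tau\ne\beta_0$ by Assumption \ref{as:cont}(iv).

Fix a cube $[-r,r]^3$ that contains all values of $(W_{ij}'\beta,A_i,A_j)$ for $\beta\in\Sph$. The partial derivatives of $\phi$ are bounded above and away from zero on compact sets. For small $\tau$, the function $\psi$ is therefore increasing in each argument on the cube. Redefine it outside the cube by truncating each argument to $[-r,r]$. Then $(\beta_\tau,\psi,P_Z)$ is an observationally equivalent structure, so (a) fails.

\emph{(c) implies (b).} We show that every $\gamma\ne\beta_0$ has a refutable neighborhood. For exposed $\gamma$, this was shown in the proof of Theorem \ref{thm:ID}. So let $\gamma$ be unexposed. Assumption 3$'$(ii) holds by the derivative bounds just used. Lemma \ref{lem:metric} thus supplies $v$, and gives \eqref{eq:F} on all of $\Supp(Z_i)$.

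By Fubini's theorem and continuity, the whole graph of $g_\xi:=g(\cdot,\xi)$ lies in $\Supp(Z_i)$ for almost every $\xi$. We consider only such $\xi$.

\emph{Step 1: each $g_\xi$ is a strictly monotone function of $x_1$ alone or of $x_2$ alone.} By Lemma \ref{lem:strips}(i), each level set of $g_\xi$ lies in a section $\{x_1=c\}$ or $\{x_2=c\}$ of $[0,1]^d$. In particular, $g_\xi$ is not constant.

The level set of a value strictly between the minimum and the maximum disconnects the cube. A proper subset of a section does not disconnect it, so such a level set is a whole section. Sections of the two orientations intersect, so all these level sets have one orientation, say $\{x_1=c\}$. Their union omits only the two extreme level sets, and is therefore dense. By continuity, $g_\xi$ depends on $x_1$ alone. It is injective in $x_1$, because no level set contains two sections.

\emph{Step 2: both kinds of graph occur.} Suppose that every $g_\xi$ depends on $x_1$ alone. Take two points on any of these graphs, and move their second coordinates to $0$ and $1$. They remain on the graphs, so \eqref{eq:F} gives $|x_1-\tilde x_1|\le C|a-\tilde a|$. Then $X_{i,1}$ is almost surely a Lipschitz function of $A_i$, contrary to (c). The same argument applies to $x_2$. Hence $\Supp(Z_i)$ contains graphs $\{a=g_1(x_1)\}$ and $\{a=g_2(x_2)\}$, with $g_1$ and $g_2$ continuous and strictly monotone.

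\emph{Step 3: six individuals refute $\gamma$.} Place individuals 1 and 2 on the first graph, and 3 and 4 on the second, at
\[
X_1=(\tfrac14,\dots,\tfrac14)',\quad X_2=X_1+\tfrac18v_2\mathbf e_2,\quad X_4=(\tfrac34,\dots,\tfrac34)',\quad X_3=X_4+\tfrac18v_1\mathbf e_1.
\]
Then $A_1=A_2$, $A_3=A_4$ and $W_{13}-W_{24}=v/8$. Hence
\begin{equation}\label{eq:six}
p_{13}>p_{24},\qquad W_{13}'\gamma<W_{24}'\gamma.
\end{equation}
Move 2 and 4 slightly along their graphs, keeping \eqref{eq:six}, so that $A_1<A_2$ and $A_3<A_4$. We can also arrange that $X_1,X_2$ differ in every coordinate, and likewise $X_3,X_4$.

By \eqref{eq:span}, we can place individual 5 on the first graph so that $W_{25}-W_{15}=-\varepsilon\gamma$. For small $\varepsilon>0$ we have $p_{25}>p_{15}$, because $A_2>A_1$. In the same way, place individual 6 so that $W_{46}'\gamma<W_{36}'\gamma$ and $p_{46}>p_{36}$.

Now take any ranking $\pi$. If $\pi(2)<\pi(1)$, then $(25,15)$ violates $(\gamma,\pi)$. If $\pi(4)<\pi(3)$, then $(46,36)$ does. Otherwise $(13,24)$ does. All the inequalities are strict and all six types lie in $\Supp(Z_i)$. By continuity, a neighborhood of $\gamma$ is refutable.
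\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

\begin{proof}
Define $s_{ij}$ and $Q_n$ like $\hat s_{ij}$ and $\hat Q_n$, with $p$ in place of $D$. Condition on the types. For each pair $(i,j)$, Sauer's lemma shows that $(R,\beta)$ generates at most $(n+1)^{2d_x+d}$ distinct sets of indices $k$. Hoeffding's inequality and a union bound give
\[
\P\Big\{\sup_\beta|\hat Q_n(\beta)-Q_n(\beta)|>\varepsilon\Big\}\le2n^2(n+1)^{2d_x+d}e^{-n\varepsilon^2/2}\to0.
\]
If $A_i\le A_j$, every term in $s_{ij}(\beta_0)$ is nonpositive. Hence $Q_n(\beta_0)\le0$, and so $Q_n(\hat\beta_n)\le o_p(1)$.

Let $\gamma\ne\beta_0$. It is exposed by Lemma \ref{lem:exposed}. Almost surely, one of the independent pairs $(1,2),(3,4),\ldots$ satisfies \eqref{eq:exp1} and \eqref{eq:exp2}. For each of these countably many pairs $(i,j)$, the law of large numbers gives
\[
\frac1n\sum_{k\ne i,j}(p_{ik}-p_{jk})\ind\{X_k\in R\}\to\int_R(\rho_i-\rho_j)\,dP_X\quad\text{almost surely},
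\]
and likewise for $\tilde R$. Therefore $\liminf_n\inf_{\beta\in U}Q_n(\beta)\ge\eta$ almost surely, and $\P(\hat\beta_n\in U)\to0$. Finitely many such $U$ cover $\{\beta\in\Sph:\|\beta-\beta_0\|\ge\varepsilon\}$.
\end{proof}

\subsection{Lemma \ref{lem:conc} with Proof}

Define $T_n$ like $\hat T_n$, with $p$ in place of $D$.

\begin{lem}[Uniform Concentration]\label{lem:conc}
Under Assumption \ref{as:iid}, $\sup_\beta|\hat T_n(\beta)-T_n(\beta)|$ exceeds $c_n$ with probability at most $\alpha$, and exceeds $2c_n$ with probability at most $1/n$.
\end{lem}

\begin{proof}
Given the types, the matchings $M(\beta,\pi,\omega)$ are nonrandom, and we count them. There are fewer than $n^4$ vectors $W_e-W_f$. By Sauer's lemma, closed halfspaces cut out at most $n^{4(d+1)}$ subsets of them. So there are at most $n^{n+4(d+1)}$ relations $\preceq_{\beta,\pi}$.

There are at most $J^n(J+1)^{J^2}\le n^{3n/2}$ block scores, and at most $(n+1)^nn^{4(d+1)}\le n^{3n/2+4(d+1)}$ triad scores. The number of matchings is therefore at most
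\[
2n^{5n/2+8d+8}\le\tfrac12n^{3n+8d+8}.
\]
No dyad appears twice in a matching. Hoeffding's inequality thus bounds the conditional probability of $\{|M[D]-M[p]|>c\}$ by $2e^{-2c^2/N}\le2e^{-4c^2/n^2}$. Take a union bound with $c=c_n$ and with $c=2c_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:CS}}

\begin{proof}
(i) Let $\beta\in B^*$. Almost surely there is a ranking $\pi$ of $[n]$ such that no pair violates $(\beta,\pi)$. Hence $T_n(\beta)\le0$, and Lemma \ref{lem:conc} applies.

\medskip
(ii) Let $U$ be refutable with $m$ individuals, and let $\eta>0$. Call a pair $(e,f)$ \emph{bad for $\pi$} if $e\preceq_{\beta,\pi}f$ for all $\beta\in U$ and $p_e-p_f\ge\eta$. Call a set of $m$ individuals \emph{bad} if each of its rankings has a bad pair. For $\eta$ small enough, $[m]$ is bad with probability at least $2\eta$. By the law of large numbers for U-statistics, with probability tending to one, at least a fraction $\eta$ of the $m$-element subsets of $[n]$ are bad.

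On this event, fix any ranking $\pi$ of $[n]$, and let $M^*$ be a maximal matching of pairs that are bad for $\pi$. By maximality, every bad subset contains one of the $2|M^*|$ dyads used by $M^*$. Each dyad lies in a fraction $\binom m2/N$ of the subsets. Hence
\[
|M^*|\ge\eta N/m^2,\qquad M^*[p]\ge\eta^2N/m^2.
\]

Next, let $q$ be a block array that minimizes $\Xi_n:=\sum_e|p_e-q_e|$. We claim that $\Xi_n=o_p(N)$. The linking probability is a bounded symmetric measurable function of two types. For any $\varepsilon>0$, it is within $\varepsilon$ in $L^1(P_Z\otimes P_Z)$ of a symmetric $[0,1]$-valued step function based on a finite partition of the type space. For large $n$, the partition has at most $J$ cells. Coloring individuals by cell and rounding the values gives $\E\Xi_n\le(\varepsilon+1/J)N$. This proves the claim.

Let $\omega$ be the block score of $q$. For $\beta\in U$, put $M=M(\beta,\pi,\omega)$. Since $M^*$ is admissible for $(\beta,\pi)$,
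\[
M[p]\ge M[q]-\Xi_n\ge M^*[q]-\Xi_n\ge M^*[p]-2\Xi_n.
\]
Thus $\inf_{\beta\in U}T_n(\beta)\ge\eta^2N/m^2-o_p(N)$. Since $c_n=o(N)$, Lemma \ref{lem:conc} gives (ii).

\medskip
(iii) Let $\beta\in B^*$ and $m\ge n$. Draw $m$ types from $P_Z$. Almost surely there is a ranking $\pi$ of $[m]$ such that no pair violates $(\beta,\pi)$. With the convention $\max\emptyset=0$, define
\[
\psi(t,a,b):=\max\big\{p_e:W_e'\beta\le t,\ \min\pi(e)\le\min\{a,b\},\ \max\pi(e)\le\max\{a,b\}\big\},
\]
where $e$ ranges over the dyads in $[m]$. This function is weakly increasing, and symmetric in $(a,b)$. Since there are no violations, $\psi(W_{ij}'\beta,\pi(i),\pi(j))=p_{ij}$ for all $i\ne j$.

Consider the structure with coefficient $\beta$, link function $\psi$, and types uniform on the $m$ points $(X_i,\pi(i))$. Under it, $C_n$ contains $\beta$ with probability at least $1-\alpha$. A sample of size $n$ repeats a point with probability at most $n^2/m$. Given that there is no repetition, $C_n$ therefore contains $\beta$ with probability at least $1-\alpha-n^2/m$.

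Now average this conditional law of the data over the $m$ original types. The result is exactly the law of the data under the true structure. Hence $\P(\beta\in C_n)\ge1-\alpha-n^2/m$. Let $m\to\infty$.

\medskip
(iv) Let $\beta$ be the coefficient of an observationally equivalent structure. Applying (i) to that structure gives $\P(\beta\in\hat C_n)\ge1-\alpha$ for all $n$. By (ii), $\beta\in B^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
The positive constants $c$ and $C$ depend only on $(\kappa,K,d,\alpha)$ and may change from line to line. We may assume that $n$ is large. Put $r_n:=\sqrt{\log n/n}$ and $m:=\lceil nr_n\rceil$.

\emph{Step 1: grouping.} By Assumption \ref{as:rate}(i), we may generate each type by first drawing a label in $\{0,1,2,3\}$. Labels 1, 2 and 3 have probability $\kappa$ each, and select the three laws in that assumption. Call individuals with label 1 or 2 \emph{rivals}, and those with label 3 \emph{partners}.

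Sort the rivals by fixed effect, breaking ties by index. Cut them into consecutive \emph{groups} of size $m$, leaving out a remainder of fewer than $m$. Let $j$ be a member of a group whose smallest and largest fixed effects are $a^-$ and $a^+$. For a partner $k$, put
\[
t_{jk}:=W_{jk}'\beta_0,\qquad u_{jk}:=\phi(t_{jk},a^+,A_k)-\phi(t_{jk},a^-,A_k)\in[0,1].
\]
Let $\mathcal F$ record who is a rival and who is a partner, the fixed effects of the rivals, and the types of the partners. Given $\mathcal F$, the pairs (label, covariate vector) are independent across rivals, and each label is equally likely to be 1 or 2. Each $t_{jk}$ has a conditional density on $[-K,K]$ bounded by $K$.

\emph{Step 2: four events.} Each of the following has probability at least $1-C/n$.
\begin{enumerate}
\item[(E1)] There are at least $\kappa n/m$ groups, and each has at least $m/4$ members with each of the labels 1 and 2.
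\item[(E2)] For all rivals $i,j$ with different labels, and every intersection $H$ of two closed halfspaces, at least $\kappa^2n\operatorname{vol}(H\cap\mathbb B_\kappa)-Cm$ partners $k$ have $W_{ik}-W_{jk}\in H$.
\item[(E3)] For every group, every partner $k$ and every interval $I$ with $|I|\ge r_n$, at most $Cm|I|$ members $j$ of the group have $t_{jk}\in I$.
\item[(E4)] $\sum_{j,k}u_{jk}\le Cnm$, where the sum is over all group members $j$ and partners $k$.
\end{enumerate}

Event (E1) follows from Hoeffding's inequality.

For (E2), condition on the labels and types of $i$ and $j$. By Assumption \ref{as:rate}(iii) and the symmetry of $\mathbb B_\kappa$, each other individual is counted with probability at least $\kappa^2\operatorname{vol}(H\cap\mathbb B_\kappa)$. The events indexed by $H$ form a class whose VC dimension $V$ is bounded in terms of $d$. With $l$ i.i.d.\ draws, some frequency in such a class deviates from its probability by more than $\varepsilon$ with probability at most $8(l+1)^Ve^{-l\varepsilon^2/32}$ (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5, with Sauer's lemma). Take $l=n-2$ and $\varepsilon=Cr_n$, and sum over $(i,j)$.

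For (E3), cover $[-K,K]$ by at most $Cn$ consecutive cells of length $r_n$. Given $\mathcal F$, the count for one group, partner and cell is a sum of independent indicators with mean at most $Kmr_n\le2K\log n$. By the Chernoff bound, it exceeds $(4K+4)\log n$ with probability at most $n^{-4}$. Take a union bound over groups, partners and cells. The interval $I$ meets at most $3|I|/r_n$ cells, and $(\log n)/r_n\le m$.

For (E4), note that the intervals $[a^-,a^+]$ of successive groups share at most endpoints. For fixed $t$ and $k$, the increments $\phi(t,a^+,A_k)-\phi(t,a^-,A_k)$ thus sum to at most one across groups. The density bound gives $\E[\sum_{j,k}u_{jk}\mid\mathcal F]\le2K^2nm$. Given $\mathcal F$, the sums $\sum_ku_{jk}$ are independent across $j$ and lie in $[0,n]$. By Hoeffding's inequality, the total exceeds its conditional mean by $nm$ with probability at most $e^{-2m^2/n}\le n^{-2}$.

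From now on we work on these four events, none of which involves $\beta$ or $\pi$. Fix any ranking $\pi$, and any $\beta$ with $\delta:=\|\beta-\beta_0\|\ge C_*r_n$. The constant $C_*\ge1$ will be large, and $c$ and $C$ do not depend on it.

\emph{Step 3: a large matching.} Let
\[
H:=\{v:v'\beta\le0,\ v'\beta_0\ge\kappa\delta/16\}.
\]
Choose orthonormal coordinates in which $\beta_0=(s,\delta/2,0,\dots,0)'$ and $\beta=(s,-\delta/2,0,\dots,0)'$, with $0\le s\le1$. Then $H\cap\mathbb B_\kappa$ contains every $v$ with
\[
|v_1|\le\kappa\delta/16,\qquad\kappa/4\le v_2\le\kappa/2,\qquad\textstyle\sum_{h\ge3}v_h^2\le\kappa^2/4.
\]
Its volume is therefore at least $c\delta$.

Call $(ik,jk)$ \emph{useful} if $i$ and $j$ are in the same group, $k$ is a partner, $\pi(i)<\pi(j)$, and $W_{ik}-W_{jk}\in H$. For large $C_*$, event (E2) gives at least $cn\delta$ useful pairs for any two members of a group who have different labels. By (E1), the total number of useful pairs is at least
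\[
(\kappa n/m)(m/4)^2\,cn\delta\ge cn^2m\delta.
\]
Every useful pair satisfies
\[
\kappa\delta/16\le t_{ik}-t_{jk}\le(W_{ik}-W_{jk})'(\beta_0-\beta)\le2K\delta.
\]
By (E3), each dyad thus belongs to at most $Cm\delta$ useful pairs. Greedy selection yields a matching of at least $cn^2$ useful pairs.

\emph{Step 4: conclusion.} Give the partners color 0. Give a separate nonzero color to each group and to each remaining individual. Let $\omega$ be the triad score for this coloring and $\theta=16\beta_0/(\kappa\delta)$.

The pairs $(e,f)$ with $e\preceq_{\beta,\pi}f$ and score 1 are exactly the useful pairs. So $M:=M(\beta,\pi,\omega)$ is a largest matching of useful pairs, and $|M|\ge cn^2$. For each of its pairs, Assumptions \ref{as:mon} and \ref{as:rate}(iv) give
\begin{align*}
p_{ik}-p_{jk}&=[\phi(t_{ik},A_i,A_k)-\phi(t_{jk},A_i,A_k)]+[\phi(t_{jk},A_i,A_k)-\phi(t_{jk},A_j,A_k)]\\
&\ge\kappa^2\delta/16-u_{jk}.
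\end{align*}
Each dyad $jk$ appears at most once in $M$, so (E4) gives $M[p]\ge cn^2\delta-Cnm$. The ranking was arbitrary, and $c_n\le Cnm$. For large $C_*$, we conclude that $T_n(\beta)>4c_n$.

Now intersect with the second event of Lemma \ref{lem:conc}, on which $\sup|\hat T_n-T_n|\le2c_n$. Then $\hat T_n(\beta)>2c_n\ge\hat T_n(\beta_0)$ for all $\beta$ with $\|\beta-\beta_0\|\ge C_*r_n$. No such $\beta$ belongs to $\hat C_n$ or minimizes $\hat T_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $\varepsilon:=1/\sqrt{n\log n}$, and choose $h$ with $|\beta_{0,h}|\le1/\sqrt2$. Let $\varphi$ be the standard normal density. Define $\P_1$ like $\P_0$, with one change: given $X_i=x$, the fixed effect takes the values
\[
a_r:=\varepsilon(r+x_h/2),\qquad r\in\mathbb Z,
\]
with probabilities proportional to $\varphi(a_r)$.

\emph{Step 1: the data have nearly the same law under $\P_0$ and $\P_1$.} We switch individuals from the Gaussian law to the lattice law one at a time. When switching $i$, condition on all covariates, the other fixed effects, and the links that do not involve $i$. These have the same joint law before and after the switch.

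Put $u_k:=W_{ik}'\beta_0+A_k$. For a possible vector $z\in\{0,1\}^{n-1}$ of links of $i$, define
\[
G_z(a):=\varphi(a)\prod_{k\ne i}\frac{e^{z_k(u_k+a)}}{1+e^{u_k+a}}.
\]
The conditional probability of $z$ is $\int G_z$ before the switch. After the switch it is $\sum_rG_z(a_r)/\sum_r\varphi(a_r)$.

The function $G_z$ is a Schwartz function on $\R$, and is analytic on $|\operatorname{Im}a|<\pi$. For real $u$ and $|y|\le1$,
\[
|1+e^{u+\mathrm iy}|=|e^{-\mathrm iy/2}+e^ue^{\mathrm iy/2}|\ge(1+e^u)\cos(y/2)\ge(1+e^u)e^{-y^2/4}.
\]
Also $|\varphi(a+\mathrm iy)|=\varphi(a)e^{y^2/2}$. Hence $|G_z(a+\mathrm iy)|\le e^{ny^2}G_z(a)$ for real $a$. Shifting the contour of integration shows that, for $0\le y\le1$ and real $\zeta$,
\[
\Big|\int G_z(a)e^{-\mathrm i\zeta a}\,da\Big|\le e^{ny^2-|\zeta|y}\int G_z.
\]
Take $y=\sqrt{\log n/n}$, so that $ny^2=y/\varepsilon=\log n$. The Poisson summation formula gives
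\[
\Big|\varepsilon\sum_rG_z(a_r)-\int G_z\Big|\le\sum_{l\in\mathbb Z\setminus\{0\}}n^{1-2\pi|l|}\int G_z\le n^{-4}\int G_z.
\]
Summing over $z$ gives $|\varepsilon\sum_r\varphi(a_r)-1|\le n^{-4}$. The switch therefore multiplies the conditional probability of each $z$ by at least $1-2n^{-4}$. So it changes the law of the data by at most $2n^{-4}$ in total variation. All $n$ switches together change it by at most $2n^{-3}$.

\emph{Step 2: $\P_1$ admits another coefficient.} Under $\P_1$ we have $X_{i,h}=\ell(A_i)$, where $\ell(a):=2\operatorname{dist}(a/\varepsilon,\mathbb Z)$. Apply \eqref{eq:equiv} with $\tau=\varepsilon/2$. With $\Lambda$ the logistic function, this gives
\[
\psi(t,a,b)=\Lambda\big(k_\tau t-\tau|\ell(a)-\ell(b)|+a+b\big).
\]
Since $\tau\ell$ is 1-Lipschitz, $\psi$ is weakly increasing in $a$ and $b$ on all of $\R^3$. It is also continuous, and strictly increasing in $t$. With the lattice law of types, $(\beta_\tau,\psi)$ generates the same data as $\P_1$. Projecting $\beta_\tau$ onto the orthogonal complement of $\beta_0$ gives
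\[
\|\beta_\tau-\beta_0\|\ge\frac{\tau\sqrt{1-\beta_{0,h}^2}}{1+\tau}\ge\frac\varepsilon4,
\]
where we used $\tau\le0.28$ for $n\ge3$.

\emph{Step 3: restoring common support.} Let $\P_2$ have coefficient $\beta_\tau$, link function $\psi$ and uniform covariates. Draw each $A_i$ from the lattice law with probability $1-n^{-2}$, and from $N(0,1)$ otherwise. Every conditional support of $A_i$ is now $\R$, and Assumption \ref{as:common}(ii) holds by \eqref{eq:span}. So $C_n$ has coverage at least $1-\alpha$ under both $\P_0$ and $\P_2$.

The laws of the data under $\P_1$ and $\P_2$ differ by at most $1/n$ in total variation. Those under $\P_0$ and $\P_2$ thus differ by at most $2/n$. Hence
\[
\P_0(\beta_0\in C_n)\ge1-\alpha,\qquad\P_0(\beta_\tau\in C_n)\ge1-\alpha-2/n.
\]
When both points belong to $C_n$, its diameter is at least $\varepsilon/4$.
\end{proof}

\end{document}
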